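# A minimum-point approach to the stochastic dominance of Beta distributions: Theory and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braouezec and Cagnol showed that, among Beta distributions with a given mean, second-order stochastic dominance is equivalent to having a smaller variance. We prove this theorem with one differentiation and the second-derivative test at a single point. The proof needs no likelihood ratio, no count of crossing points and no criterion for dominance other than its definition. The same argument handles unequal means: one Beta distribution dominates another if and only if its mean and its first shape parameter are both at least as large. It follows that the family, completed by its limiting distributions, is a complete distributive lattice.

## 1 | INTRODUCTION

Since the work of Rothschild and Stiglitz [1], one risk has been called greater than another with the same mean when every risk-averse expected-utility decision-maker weakly prefers the second. A greater risk has a variance at least as large, but the converse fails in general. It holds for Gaussian random variables with a common mean, because they differ only in scale.

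The Beta family offers no such reduction. Its support is fixed, and a density can pass from single-peaked to $U$-shaped while its mean stays constant. Nevertheless, the main theorem of Braouezec and Cagnol [2, Theorem 2] states that the variance ranks Beta distributions with a common mean according to second-order stochastic dominance.

**Aim of the paper.** We prove this theorem, for all admissible parameters, by an argument simpler than the existing ones.

**Contribution of the paper.** Dominance is an inequality between two integrated distribution functions, so we look at the point where their difference is smallest. At an interior minimum, the distribution functions agree and the densities are ordered. A classical identity expresses the integrated Beta distribution function in terms of exactly these two quantities, and the sign of the minimum can be read from it. Lemma 1 and the paragraph following Theorem 1 contain the whole proof, which also gives strict inequality on $(0,1)$.

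The argument extends to unequal means (Theorem 2). This gives explicit joins and meets for the lattice discussed in [2, Section 4.4], and it decides when two Beta distributions with the same variance are comparable.

**Related literature.** The proof in [2] rests on a single-crossing property, obtained from the logarithm of a density ratio, Rolle's theorem and a computation with the digamma function. Portnoy, Torrado and Veerman [3, Section 4] obtain the crossing from a differential equation for the transport map.

The shortest proof known to us predates both. The ratio of two Beta densities with the same mean is log-concave or log-convex, and with equal means this implies the convex order. Both facts appear in Yu [4, Section 6], and the method goes back to Karlin and Novikoff [5] and Whitt [6]. Written out, it has four steps:

1. determine the shape of the density ratio;
2. deduce the sign pattern of the difference of the densities;
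3. deduce the sign pattern of the difference of the distribution functions;
4. integrate, using the equality of the means.

The last two steps can be replaced by comparing a convex test function with its chord between the crossing points of the densities, but the first two remain. Lemmas 3 and 6 of Lando, Arab and Oliveira [7] follow the crossing route for unequal means. They already give the sufficiency part of Theorem 2 for non-degenerate distributions, so we claim no priority for that criterion.

These proofs all determine how two functions compare over the entire interval, and then carry this information through to the integrals. Ours compares the two distributions at one point, where calculus supplies the comparison. It neither uses nor reproves the single-crossing property, which is a separate statement in [2].

Both of our ingredients are classical. Lemma 1 is the Stein-kernel identity of the Beta distribution (see [8, 9]), and testing a differential equation at an extremum is the usual proof of the maximum principle [10]. A dynamic analogue is Hajek's comparison of diffusions through their diffusion coefficients [11]. What we offer is the combination of these ingredients as a proof of the theorem, which we have not found elsewhere.

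**Organization of the paper.** Section 2 sets the notation and proves the identity. Section 3 proves the main theorem. Section 4 treats unequal means and the lattice, and Section 5 applies the results to distributions with a common variance. The appendices contain background and the remaining proofs for Section 4.

## 2 | NOTATIONS, DEFINITIONS AND PRELIMINARY RESULTS

For the distribution function $F$ of a random variable $X$ with values in $[0,1]$, let

$$Y_F(x)=\int_0^x F(t)\,dt,\qquad\text{so that}\qquad Y_F(0)=0,\quad Y_F(1)=1-\mathbb E(X).\tag{1}$$

We say that $F$ *second-order stochastically dominates* $G$, written $G\preccurlyeq_{\rm ssd}F$, if $Y_F\le Y_G$ on $[0,1]$. If the means are also equal, $G$ is a *mean-preserving spread* of $F$. These are the definitions used in [2].

The Beta density with parameters $\alpha,\beta>0$ is

$$f(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\qquad 0<x<1.$$

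Put $D(M)=M(1-M)$. Following [2], we index the distribution by its mean $M\in(0,1)$ and its variance $V\in(0,D(M))$, and write $F_{M,V}$ for its distribution function and $Y_{M,V}$ for the integral (1). The usual moment formulas, recalled in Appendix A, give

$$M=\frac{\alpha}{\alpha+\beta},\qquad c:=\frac1{\alpha+\beta}=\frac{V}{D(M)-V}.\tag{2}$$

For a fixed mean, $c$ is therefore a strictly increasing function of $V$.

**Lemma 1** *Let $F$ be a Beta distribution function with density $f$, and let $Y=Y_F$. For all $x\in(0,1)$,*

$$Y(x)=(x-M)F(x)+c\,x(1-x)f(x).\tag{3}$$

**Proof.** The function $c\,x(1-x)f(x)=c\,x^\alpha(1-x)^\beta/B(\alpha,\beta)$ has derivative

$$c\,[\alpha-(\alpha+\beta)x]f(x)=(M-x)f(x).$$

Hence both sides of (3) have derivative $F$. Both tend to $0$ as $x\to0$. □

## 3 | ELEMENTARY THEORY ($\mathcal B_M$): A COMMON MEAN

Let $\mathcal B_M$ be the set of Beta distribution functions with mean $M$.

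### 3.1 | Complete ordering and mean-preserving spread

**Theorem 1** *Let $M\in(0,1)$ and $V_1,V_2\in(0,D(M))$. If $V_1<V_2$, then*

$$Y_{M,V_1}(x)<Y_{M,V_2}(x)\qquad\text{for all }x\in(0,1).\tag{4}$$

*Consequently,*

$$V_1\le V_2\iff F_{M,V_2}\preccurlyeq_{\rm ssd}F_{M,V_1},$$

*and in that case $F_{M,V_2}$ is a mean-preserving spread of $F_{M,V_1}$.*

**Proof.** Let the index $i$ refer to $(M,V_i)$, and assume $V_1<V_2$, so that $c_1<c_2$. The function $H=Y_2-Y_1$ is continuous on $[0,1]$, smooth on $(0,1)$, and zero at both endpoints by (1). If (4) fails, $H$ attains its minimum at some $x\in(0,1)$, with $H(x)\le0$. There $H'(x)=0$ and $H''(x)\ge0$, that is,

$$F_2(x)=F_1(x)\qquad\text{and}\qquad f_2(x)\ge f_1(x)>0.$$

Lemma 1 then gives

$$H(x)=x(1-x)\,[c_2f_2(x)-c_1f_1(x)]>0,$$

a contradiction. This proves (4).

If $V_1=V_2$, the distributions coincide. If $V_1>V_2$, then (4) with the indices exchanged rules out $F_2\preccurlyeq_{\rm ssd}F_1$. This proves the equivalence. □

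Derivatives are taken only inside $(0,1)$, so densities that are unbounded at an endpoint need no separate treatment. The case $M=\frac12$ is the result of [2, Theorem 1] on symmetric Beta distributions.

### 3.2 | The two limiting distributions

As in [2], we add to $\mathcal B_M$ the distribution functions $F_{M,0}$ of the Dirac mass $\delta_M$ and $F_{M,D(M)}$ of the Bernoulli law $(1-M)\delta_0+M\delta_1$. Their integrals are

$$Y_{M,0}(x)=(x-M)_+,\qquad Y_{M,D(M)}(x)=(1-M)x.$$

**Corollary 1** *For $M\in(0,1)$, Theorem 1 holds for all $V_1,V_2\in[0,D(M)]$. Thus the enlarged set is totally ordered, with maximum $F_{M,0}$ and minimum $F_{M,D(M)}$.*

**Proof.** For $0<V<D(M)$, the function $Y_{M,V}$ is strictly convex, since its derivative $F_{M,V}$ is strictly increasing. On $(0,1)$ it therefore lies strictly above its endpoint tangents $y=0$ and $y=x-M$, and strictly below its chord $y=(1-M)x$. This extends (4), and the equivalence follows as before. □

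## 4 | ADVANCED THEORY ($\overline{\mathcal B}$): UNEQUAL MEANS AND THE LATTICE STRUCTURE

Let $\overline{\mathcal B}$ consist of all $F_{M,V}$ with $M\in(0,1)$ and $V\in[0,D(M)]$, together with $\delta_0$ and $\delta_1$. Here we identify a law with its distribution function. By (2), the first shape parameter is

$$\alpha(M,V)=\frac{M\,(D(M)-V)}{V}.\tag{5}$$

We extend it by $\alpha(M,D(M))=0$ and $\alpha(M,0)=\infty$. For each $M\in(0,1)$, this is a decreasing bijection from $[0,D(M)]$ onto $[0,\infty]$.

### 4.1 | Second-order stochastic dominance with unequal means

**Theorem 2** *For $i=1,2$, let $M_i\in(0,1)$, $V_i\in[0,D(M_i)]$ and $\alpha_i=\alpha(M_i,V_i)$. Then*

$$F_{M_2,V_2}\preccurlyeq_{\rm ssd}F_{M_1,V_1}\iff M_2\le M_1\ \text{ and }\ \alpha_2\le\alpha_1.$$

The main case repeats the argument of Section 3, so we give it here. The limiting cases and the converse are proved in Appendix B.

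**Proof of sufficiency when $0<\alpha_2\le\alpha_1<\infty$.** Set

$$K_i(x)=F_i(x)-\frac{x(1-x)f_i(x)}{\alpha_i}.$$

Since $c_i=M_i/\alpha_i$, Lemma 1 reads $Y_i(x)=xF_i(x)-M_iK_i(x)$. As $F_i$ is increasing, $Y_i(x)\le xF_i(x)$, and so $K_i\ge0$.

The function $H=Y_2-Y_1$ satisfies $H(0)=0$ and $H(1)=M_1-M_2\ge0$. If it takes a negative value, it has a negative minimum at some $x\in(0,1)$. There $F_2(x)=F_1(x)$ and $f_2(x)\ge f_1(x)$. Since $\alpha_2\le\alpha_1$, we get $0\le K_2(x)\le K_1(x)$, and therefore

$$H(x)=M_1K_1(x)-M_2K_2(x)\ge0,$$

a contradiction. □

### 4.2 | Lattice structure of $\overline{\mathcal B}$

Theorem 2 says that dominance is the coordinatewise order in the variables $(M,\alpha)$.

**Corollary 2** *The ordered set $(\overline{\mathcal B},\preccurlyeq_{\rm ssd})$ is a complete distributive lattice with minimum $\delta_0$ and maximum $\delta_1$. For two elements with means in $(0,1)$, the join and the meet in $\overline{\mathcal B}$ are given in the coordinates $(M,\alpha)$ by*

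$$\big(\max(M_1,M_2),\ \max(\alpha_1,\alpha_2)\big)\qquad\text{and}\qquad\big(\min(M_1,M_2),\ \min(\alpha_1,\alpha_2)\big).$$

**Proof.** See Appendix B.

These formulas preserve the condition $0<\alpha<\infty$. The ordinary Beta distributions thus form a lattice by themselves, and adding the limiting laws makes it complete.

## 5 | APPLICATIONS: RAISING THE MEAN AT A CONSTANT VARIANCE

Proposition 7 of [2] shows that two Beta distributions with the same variance may fail to be comparable. Theorem 2 identifies all such pairs.

**Corollary 3** *Let $0<M<M'<1$ and $0<V\le\min(D(M),D(M'))$. Then $F_{M,V}$ and $F_{M',V}$ are comparable for $\preccurlyeq_{\rm ssd}$ if and only if*

$$V\le M+M'-(M^2+MM'+M'^2),\tag{6}$$

*in which case $F_{M',V}$ dominates. In particular, they are never comparable when $M\ge\frac23$.*

**Proof.** By Theorem 2, only $F_{M',V}$ can dominate, and it does so exactly when $\alpha(M',V)\ge\alpha(M,V)$. By (5),

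$$\alpha(M',V)-\alpha(M,V)=\frac{M'-M}{V}\,\big[M+M'-(M^2+MM'+M'^2)-V\big],$$

which gives (6). If $M\ge\frac23$, then $M+M'>\frac43$, and so

$$M^2+MM'+M'^2\ge\tfrac34(M+M')^2>M+M'.$$

The right side of (6) is then negative. □

For the pair $F_{0.35,\,0.07}$ and $F_{0.92,\,0.07}$, examined graphically in [2, Figure 7], the right side of (6) equals $-0.0209$. The two distributions are therefore not comparable.

## 6 | CONCLUSION

The variance ordering of Beta distributions with a common mean follows from evaluating identity (3) at a minimum of the difference of the integrated distribution functions. With unequal means, the same evaluation shows that a higher mean and a higher first shape parameter together imply dominance. These two conditions are also necessary, and they determine the lattice structure.

## A | BACKGROUND ON THE BETA DISTRIBUTION

A Beta random variable satisfies $\mathbb E(X^k)=B(\alpha+k,\beta)/B(\alpha,\beta)$. In particular,

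$$\mathbb E(X)=\frac{\alpha}{\alpha+\beta},\qquad \mathbb E(X^2)=\frac{\alpha(\alpha+1)}{(\alpha+\beta)(\alpha+\beta+1)}.$$

Hence $V=D(M)/(\alpha+\beta+1)$, which gives (2). Conversely, each pair with $0<M<1$ and $0<V<D(M)$ arises from exactly one pair of positive parameters, namely $\alpha=M/c$ and $\beta=(1-M)/c$.

## B | TECHNICAL PROPOSITIONS AND PROOFS

**End of the proof of Theorem 2.** *Sufficiency.* Assume $M_2\le M_1$ and $\alpha_2\le\alpha_1$. The cases not treated in Section 4.1 are $\alpha_2=0$ and $\alpha_1=\infty$. If $\alpha_2=0$, Corollary 1 gives

$$Y_1(x)\le(1-M_1)x\le(1-M_2)x=Y_2(x).$$

If $\alpha_1=\infty$, it gives

$$Y_1(x)=(x-M_1)_+\le(x-M_2)_+\le Y_2(x).$$

*Necessity.* Assume $Y_1\le Y_2$. Taking $x=1$ gives $M_2\le M_1$. Next, with the convention $\ln0=-\infty$, we have

$$\lim_{x\to0^+}\frac{\ln Y_i(x)}{\ln x}=\alpha_i+1.\tag{7}$$

For $0<\alpha_i<\infty$, this follows by integrating $f_i(x)\sim x^{\alpha_i-1}/B(\alpha_i,\beta_i)$ twice. For $\alpha_i=0$, we have $Y_i(x)=(1-M_i)x$, and for $\alpha_i=\infty$, the function $Y_i$ vanishes near $0$. Since $\ln x<0$, the inequality $Y_1\le Y_2$ and (7) give $\alpha_1\ge\alpha_2$. □

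**Proof of Corollary 2.** Every distribution function $F$ on $[0,1]$ satisfies $0\le Y_F(x)\le x$, and these bounds are the integrals associated with $\delta_1$ and $\delta_0$. Hence $\delta_1$ is the maximum and $\delta_0$ the minimum.

By Theorem 2, the remaining elements form an ordered set isomorphic to $(0,1)\times[0,\infty]$ with the coordinatewise order. A product of two chains is a distributive lattice with the stated join and meet. Adjoining a minimum and a maximum preserves distributivity.

For completeness of the lattice, it suffices to show that every subset has a supremum. Discard $\delta_0$ from the subset. If nothing remains, the supremum is $\delta_0$. Otherwise let $M^*$ be the supremum of the means. If $M^*=1$, the only upper bound is $\delta_1$. If $M^*<1$, the supremum has coordinates $(M^*,\alpha^*)$, where $\alpha^*\in[0,\infty]$ is the supremum of the first shape parameters. □
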